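# Maximum-Mean and Parametric Subtrees by Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a rooted tree has a real profit and a positive cost, and we seek the subtree containing the root whose ratio of profit to cost is largest. Carlson and Eppstein proved that it can be found in deterministic linear time, assuming unit-cost real arithmetic. We give a simpler proof. A non-root node with at most one child can be spliced out of a weighted tree by passing the positive part of its weight up and the negative part down. Testing the median ratio *among these nodes* lets us remove a quarter of the tree at once, so no search interval or potential function is needed. The same operation, applied to piecewise linear weights, reproves their $O(n\log n)$ bound for computing the maximum subtree weight when node weights are linear in a parameter, with sorted lists in place of balanced search trees.

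## 1 Introduction

Let $T$ be a tree with $n$ nodes and root $r$, in which node $v$ has a *profit* $x_v$ and a *cost* $y_v$. By a *subtree* we always mean a connected set of nodes containing the root. For a subtree $S$, write $X_S$ and $Y_S$ for its total profit and total cost. The Weighted Maximum-Mean Subtree Problem asks for a subtree maximizing $X_S/Y_S$. For positive costs, Klau *et al.* [8] solved it in $O(n\log n)$ time, and the main theorem of Carlson and Eppstein [4] lowers this to $O(n)$.

Carlson and Eppstein also study the Parametric Linear Maximum Subtree Problem. There each node has a weight that is linear in a parameter $\lambda$, and the task is to compute the maximum weight of a subtree as a function of $\lambda$. They solve it in $O(n\log n)$ time by a different method, and apply the solution to other objective functions of $X_S$ and $Y_S$.

We derive both bounds from one operation, which removes a node of low degree while preserving the maximum weight of a subtree. Its ingredients are classical. It is a case of variable elimination in nonserial dynamic programming [1], and applying it in rounds is tree contraction in the sense of Miller and Reif [10]. Discarding a constant fraction of the input after testing a median is the prune-and-search method of Megiddo [9].

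As in [4], we charge unit time for arithmetic and comparisons on real numbers. The only result we use without proof is that a median of $m$ numbers can be found deterministically in $O(m)$ time [2]. Here a median is one of the numbers, $\mu$, such that at least half of them are $\le\mu$ and at least half are $\ge\mu$.

## 2 New Results

Our contribution is a simpler route to the following bounds:

- Linear time for the Weighted Maximum-Mean Subtree Problem with real profits and positive costs (Theorem 1, which is Theorem 2 of [4]).
- Linear time for the same problem when single costs may be zero or negative, provided that every subtree has positive total cost (Corollary 1). In [4] this case takes $O(n\log n)$ time.
- $O(n\log n)$ time for computing the optimal value function of the Parametric Linear Maximum Subtree Problem (Theorem 2, which is Theorem 3 of [4]).

The proof of the main theorem consists of Sections 3.1 and 3.3.

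## 3 The Weighted Maximum-Mean Subtree Problem

Let $\lambda^*=\max_S X_S/Y_S$ denote the optimal ratio. For a real number $t$, write $t^+=\max(t,0)$ and $t^-=\min(t,0)$, so that $t=t^++t^-$. Given node weights $w_v$, write $w(S)=\sum_{v\in S}w_v$.

### 3.1 A Decision Algorithm

We use the standard linearization of a ratio objective [5, 8]. Define
$$F(\lambda)=\max_S\,(X_S-\lambda Y_S).$$

**Lemma 1.** *For a given $\lambda$, the value $F(\lambda)$ and a subtree attaining it can be found in $O(n)$ time. If every subtree has positive cost, then $F(\lambda)$ has the same sign (positive, zero, or negative) as $\lambda^*-\lambda$.*

*Proof.* Put $w_v=x_v-\lambda y_v$, and let $G_v$ be the largest weight of a connected set whose topmost node is $v$. Then
$$G_v=w_v+\sum_{c\text{ child of }v}G_c^+ \tag{1}$$
and $F(\lambda)=G_r$. Evaluate (1) from the leaves up. Then recover an optimal subtree by descending from $r$ into each child $c$ with $G_c>0$. For the second claim, $X_S-\lambda Y_S$ has the same sign as $X_S/Y_S-\lambda$ for every $S$, so their maxima over $S$ have the same sign. ∎

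### 3.2 Previous Algorithms

Klau *et al.* [8] repeatedly locate $\lambda^*$ among the node ratios $x_v/y_v$ by binary search, and use the outcome to shrink the tree. Carlson and Eppstein [4] replace each binary search by a single test. They maintain an interval containing $\lambda^*$ and test the median of the node ratios inside it. They then apply three reductions exhaustively: a node above the interval is merged with its parent, a leaf below it is deleted, and a node below it with one child is merged with that child.

A test in their algorithm need not shrink the tree much, since nodes below the interval with several children are not removed. Merging can also bring a ratio back into the interval. They therefore prove that at least half the nodes of a fully reduced tree lie inside the interval, and they measure progress by a potential that counts both the nodes of the tree and the nodes inside the interval.

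We take the median only among nodes that can be removed *whichever way the test comes out*. Each round then makes progress by itself, on any tree. The interval, the exhaustive reduction, the lemma on reduced trees and the potential all become unnecessary. Each individual removal below is one of the three reductions of [4], and the count in our Lemma 3 is also used there. What changes is the choice of the median, together with a single justification of the reductions that does not depend on knowing signs.

In a more general setting, Fernández-Baca and Slutzki [7] give linear-time algorithms for a class of parametric search problems on graphs of bounded treewidth. We do not need their framework.

### 3.3 Finding the Maximum-Mean Subtree

Call a node *thin* if it is not the root and has at most one child. To *remove* a thin node, we delete it and let its child, if any, take its place under its parent. This takes constant time with doubly linked lists of children. No node's number of children increases, so the other thin nodes stay thin.

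To *splice* a thin node $v$ out of a tree with weights $w$, we add $w_v^+$ to the weight of its parent, add $w_v^-$ to the weight of its child if it has one, and remove $v$.

**Lemma 2.** *Let splicing $v$ produce a tree with weights $w'$. For each subtree $S'$ of the new tree, $w'(S')$ is the maximum of $w(S)$ over the subtrees $S$ of the old tree with $S\setminus\{v\}=S'$. In particular, splicing preserves the maximum weight of a subtree.*

*Proof.* If $S'$ omits the parent of $v$, then $v$ is forbidden and contributes $0$. If $S'$ contains the parent but no child of $v$, then $v$ is optional and contributes at best $w_v^+$. If $S'$ contains both the parent and the child, then $v$ is forced and contributes $w_v=w_v^++w_v^-$. In each case this contribution is exactly what the splice adds to the nodes of $S'$. ∎

**Lemma 3.** *A rooted tree with $m\ge2$ nodes has at least $m/2$ thin nodes.*

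*Proof.* Suppose $d$ nodes are thin. The root has at least one child, and each of the other $m-1-d$ nodes that are not thin has at least two. Hence $m-1\ge1+2(m-1-d)$, which gives $d\ge m/2$. ∎

Our algorithm, shown in Listing 1, performs splices for the weights $x_v-\lambda^*y_v$. It does not know these weights, but it needs only their signs.

> 1. While the root has a child:
>    - (a) Let $\mu$ be a median of the ratios $x_v/y_v$ of the thin nodes. Compute $F(\mu)$ for the current tree.
>    - (b) If $F(\mu)\le0$, let $K$ be the set of thin nodes with ratio $\ge\mu$. For each $v\in K$ in turn, add $(x_v,y_v)$ to the values of its parent, and remove $v$.
>    - (c) Otherwise, let $K$ be the set of thin nodes with ratio $\le\mu$. For each $v\in K$ in turn, add $(x_v,y_v)$ to the values of its child if it has one, and remove $v$.
> 2. Return $x_r/y_r$.

Listing 1: Computing the optimal ratio.

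**Theorem 1.** *For real profits and positive costs, the Weighted Maximum-Mean Subtree Problem can be solved deterministically in $O(n)$ time.*

*Proof.* Fix $\lambda^*$ to be the optimal ratio of the input, and give each current node the weight $w_v=x_v-\lambda^*y_v$. Costs remain positive, since they are only ever added together. So, by Lemma 1, the current tree has optimal ratio $\lambda^*$ exactly when its maximum subtree weight is $0$. This holds initially. Suppose it holds at the start of a round.

In case (b), Lemma 1 gives $\lambda^*\le\mu$, so all nodes of $K$ have nonnegative weight. This stays true during the round, as only nonnegative weights are passed on. Each step of (b) is therefore a splice. In case (c) we have $\lambda^*>\mu$, so the nodes of $K$ have and keep negative weights, and again each step is a splice. By Lemma 2 the maximum subtree weight is still $0$ after the round. When only the root is left, its ratio is thus $\lambda^*$. One more application of Lemma 1, to the input tree at $\lambda^*$, yields a subtree with $X_S-\lambda^*Y_S=0$, which is optimal.

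A round on $m$ nodes takes $O(m)$ time. It removes at least half of the thin nodes, hence at least $m/4$ nodes by Lemma 3. The total time is $O\big(\sum_{i\ge0}(3/4)^i n\big)=O(n)$. ∎

### 3.4 Negative Costs

With unrestricted costs the problem is NP-hard [4]. Our argument, however, needs little more than the hypothesis of Lemma 1.

**Corollary 1.** *The bound of Theorem 1 holds for real node costs of any sign, provided that every subtree has positive total cost.*

*Proof.* We change only the choice of $K$. For a thin node with $y_v=0$, the sign of $w_v=x_v$ is known. Test the median ratio of the other thin nodes, if there are any. For at least half of them, this establishes $x_v/y_v\ge\lambda^*$ or $x_v/y_v\le\lambda^*$. Since $w_v=y_v(x_v/y_v-\lambda^*)$, we can now assign at least half of all thin nodes to two classes, one with $w_v\ge0$ and one with $w_v\le0$. Let $K$ be the larger class, so that $|K|\ge m/8$. Remove its nodes as in (b) for the first class, or as in (c) for the second. As before, every step is a splice.

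After a step that removes $v$, every subtree has the same cost as some subtree before the step: reinsert $v$ exactly when the subtree contains the node that received $v$'s values. All subtrees thus keep positive cost, and the rest of the proof of Theorem 1 applies with $7/8$ in place of $3/4$. ∎

## 4 The Parametric Linear Maximum Subtree Problem

Now let node $v$ have weight $w_v(\lambda)=a_v\lambda+b_v$, with arbitrary real coefficients. The *value function* $F(\lambda)=\max_S\sum_{v\in S}w_v(\lambda)$ is convex and piecewise linear. As in [4], the required output is the ordered list of its pieces, with their endpoints, slopes and intercepts. We compute it for all real $\lambda$.

Carlson and Eppstein, adapting an algorithm of Shah and Farach-Colton [11], evaluate (1) on functions. Since the tree may be deep, they store the functions in augmented AVL trees with fast merging [3]. Eppstein's later extension to series-parallel orders [6] uses splay trees.

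We instead splice with functions as weights, taking $w_v^+$ and $w_v^-$ pointwise. Lemma 2 holds at each $\lambda$, so $F$ is preserved and no sign tests are needed. There will be only $O(\log n)$ rounds, so we can afford to scan every function in every round.

### 4.1 The Size of the Weights

We first recall the breakpoint bound of [4], with a proof.

**Lemma 4.** *The value function of a $k$-node tree with linear weights has at most $2(k-1)$ breakpoints.*

*Proof.* Each $G_c$ in (1) is a maximum of linear functions, hence convex. The set where it is negative is therefore an interval, and passing to $G_c^+$ creates at most two breakpoints. This happens once for each non-root node, and addition creates no new breakpoints. ∎

**Lemma 5.** *After any sequence of splices on an $n$-node tree $T$ with linear weights, the weights of the surviving nodes have at most $6n$ breakpoints in total.*

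*Proof.* Let $C$ be a connected component, in $T$, of the set of removed nodes. The parent $p(C)$ of its top node is a survivor. At most one survivor has its original parent in $C$. Indeed, the lowest common ancestor of two such survivors would lie in $C$, yet it would always have had at least two children and so could not have been removed. Call this survivor $c(C)$, if it exists. Its current parent is $p(C)$.

Regard $C$ as a rooted tree with its original weights. Let $A_C$ be the maximum weight of a subtree of $C$ or of the empty set. If $c(C)$ exists, let $B_C$ be the maximum weight of a subtree of $C$ containing the original parent of $c(C)$. Both are value functions of trees with linear weights. For $A_C$, put a root of weight zero above $C$. For $B_C$, contract the required path to one node, summing its weights. By Lemma 4 each has at most $2|C|$ breakpoints.

Write $w$ for the original weights and $w'$ for the current ones. By repeated use of Lemma 2, the weight $w'(S)$ of a current subtree $S$ is the maximum weight of an original subtree whose set of survivors is $S$. The choices within different components are independent. Component $C$ contributes $0$ if $p(C)\notin S$, contributes $B_C$ if $c(C)\in S$, and contributes $A_C$ otherwise. Hence
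$$w'(S)=w(S)+\sum_{C:\,p(C)\in S}A_C+\sum_{C:\,c(C)\in S}(B_C-A_C).$$
Take $S$ to be the current path from the root to a survivor $v$. If $v\ne r$, subtract the same equation for $S\setminus\{v\}$. This gives
$$w'_v=w_v+\sum_{C:\,p(C)=v}A_C+\sum_{C:\,c(C)=v}(B_C-A_C).$$
Over all survivors, each $A_C$ occurs at most twice and each $B_C$ at most once. The total number of breakpoints is at most $\sum_C6|C|\le6n$. ∎

### 4.2 Computing the Value Function

We store each function as the sorted list of its maximal linear pieces. One scan computes its positive and negative parts, each of which has at most twice as many pieces. Two functions are added in linear time by merging their lists and joining consecutive collinear pieces. The algorithm is given in Listing 2.

> 1. For each node with $d>2$ children, insert $d-2$ nodes of weight zero between it and its children, so that the tree becomes binary.
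> 2. While the root has a child:
>    - (a) Let $K$ be the set of thin nodes of even depth or the set of thin nodes of odd depth, whichever is larger.
>    - (b) Splice out every node of $K$.
> 3. Return the weight of the root.

Listing 2: Computing the value function.

**Theorem 2.** *For an $n$-node rooted tree whose node weights are linear in $\lambda$, the value function $F$ can be computed deterministically in $O(n\log n)$ time.*

*Proof.* Step 1 leaves at most $2n$ nodes. It preserves $F$, because each new subtree restricts to an old one of the same weight, and each old subtree arises in this way. By Lemma 2 the splices also preserve $F$, so the final weight of the root is $F$.

By Lemma 3 each round removes at least a quarter of the nodes, so there are $O(\log n)$ rounds. No two nodes of $K$ are adjacent, so no splice in a round changes the weight or the neighbors of another node of $K$. The tree stays binary, so each surviving node receives at most three functions, two from below and one from above. A round therefore consists of splitting the weights in $K$ into their positive and negative parts, and then forming sums of at most four functions, with no function used twice. Its time is linear in the total number of pieces present at its start, which is $O(n)$ by Lemma 5. ∎
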